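# Beyond Overlap: A Staircase Law for Differential Networks in Bounded-Width Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A differential network records which pairwise dependencies change between two conditions. For non-Gaussian data, direct estimators are usually analysed under overlap conditions on the density ratio, and these conditions deteriorate exponentially as changed edges accumulate. We remove the overlap condition for Markov random fields on $p$ bounded variables with a known symmetric base measure, multilinear interactions of fixed order $t$, and bounded $\ell_1$ width. The two fields share their unknown terms of order three and higher. If their squared Wasserstein distance is at most $D\in[8,4p]$ and $p$ is large, the minimax squared entrywise error from $n_c$ and $n_d$ observations is, up to constants,

$$\min\Big\{1,\ \log p\cdot\min_{k\in\{0,\dots,t-2\}}\Big(\frac{D^{k}}{n_c}+\frac{D^{t-2-k}}{n_d}\Big)\Big\}.$$

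A polynomial-time estimator attains this rate at any temperature, without knowing $D$. Under weak coupling, $D$ can be replaced by the number $s\le p$ of changed coefficients. In the worst case, revealing all but one entry of the differential network saves at most the logarithm. Knowing small node groups that confine the shared interactions removes the power of $D$.

## 1 INTRODUCTION

Many studies in genomics and neuroscience compare a control condition $c$ with a case condition $d$ and ask which dependencies were rewired. The appeal of estimating this change directly is that whatever the two conditions share, however complicated, ought to cancel.

Sekhon, Wang and Qi (2022) develop this idea for Gaussian data. They treat the differential network $\Delta$ as the canonical parameter of the density ratio, approximate it by a proxy backward mapping, and regularize the result with knowledge about edges and node groups. They point out that lower bounds in the presence of such knowledge were missing, and they name semi-parametric and Ising models as the next target.

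Their definition of $\Delta$ still makes sense when the conditions share interactions among three or more variables, as they would under combinatorial gene regulation. Two kinds of guarantees then exist. Density ratio methods ignore the shared background but need the two distributions to overlap. Switching on $s$ disjoint edges of fixed strength already makes the second moment of the ratio $e^{\Theta(s)}$. Alternatively, one can learn both models in full, using $p^{O(t)}$ observations for interactions of order $t$. This leaves open what the change really costs to learn, and which knowledge lowers that cost.

We answer both questions for bounded-width fields on bounded variables, as defined in Section 2.1. Our estimator, BalDiff, reweights the two samples until the shared background cancels. All proofs are in the appendix.

- **Beyond overlap:** BalDiff is accurate even when the two distributions are nearly singular. It needs no sparsity, incoherence or high-temperature condition. It runs in polynomial time for fixed $t$ and returns simultaneous confidence intervals (Theorem 2.1).
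- **Minimax optimal:** We prove a matching lower bound for all pairs of sample sizes (Theorem 2.2). Under weak coupling and with $s\le p$ changes, small constant error is attainable exactly when $n_c\gtrsim s^k\log p$ and $n_d\gtrsim s^{t-2-k}\log p$ for some *integer* $0\le k\le t-2$. The feasible sample sizes therefore form a staircase.
- **Which knowledge matters:** Up to the logarithm, the lower bound survives when all other entries of $\Delta$ are given. Knowledge about the *unchanged* interactions can remove the polynomial cost (Sections 2.3 and 3).
- **Unbounded order:** If the coefficients decay geometrically with order, the error is $(n/\log p)^{-\Theta(1/\log D)}$ in the range $D\le n/\log p\le e^{\sqrt D}$, for large $D$. Weak dependence alone can force exponentially many observations (Section 2.6).

## 2 METHOD: BalDiff

### 2.1 Basics and $\Delta$ as the Parameter of a Density Ratio

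Fix a known symmetric probability measure $\nu$ on $[-1,1]$ that is not a point mass. The uniform measure on $\{-1,1\}$ gives Ising-type models, and a truncated normal gives real-valued ones. For $a\in\{c,d\}$ we observe $n_a\ge2$ independent draws from

$$dP_a\propto e^{H_a(x)}\,d\nu^{\otimes p}(x),\qquad H_a(x)=\sum_{\emptyset\ne A\subseteq[p]}J^a_A\,x_A,\qquad x_A=\prod_{i\in A}x_i .$$

The two samples are independent. We use the following conditions, with $t\ge2$ and $\lambda>0$ fixed.

**(C-Pair)** $H_d-H_c=\sum_{i<j}\Delta_{ij}x_ix_j+\sum_ib_ix_i$.

**(C-Width)** $\sum_{A\ni i}|J^a_A|\le\lambda$ for all $i$ and $a$.

**(C-Order)** $J^a_A=0$ whenever $|A|>t$.

**(C-Shift)** $W_2^2(P_c,P_d)\le D$, where $W_2^2$ is the minimum of $\mathbb E\|X-X'\|_2^2$ over couplings.

Write $\mathcal P(t,\lambda,D)$ for the class of pairs satisfying all four. Condition (C-Shift) always holds with $D=4p$. The width $\lambda$ may be any constant, so phase transitions are allowed, and every set of at most $t$ nodes may interact.

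The target is the symmetric matrix $\Delta$, and $\|\cdot\|_\infty$ denotes the largest absolute entry. The *minimax error* is the smallest error that some estimator guarantees with probability $2/3$ throughout a class. The letters $\kappa$ and $C$ denote small and large positive constants that depend only on $(t,\lambda,\nu)$ unless stated otherwise.

Put $\psi(z)=\log\int e^{zx}d\nu(x)$. Given the other coordinates, $x_i$ has density $e^{x_ih_a-\psi(h_a)}$ with respect to $\nu$, where $h_a=\partial_iH_a$ is the local field at node $i$.

### 2.2 Why the Shared Background Does Not Cancel

The coupling between nodes $i$ and $j$ is the function $g_a=\partial_i\partial_jH_a$. It is a polynomial of degree at most $t-2$ in the other nodes, and $g_d=g_c+\Delta_{ij}$. The two samples, however, see these functions in different places.

For example, let both energies contain $\theta x_ix_j\bar u$, where $\bar u$ is the average of many other nodes. If rewiring elsewhere moves the mean of $\bar u$, then the edge $\{i,j\}$ appears to change although $\Delta_{ij}=0$.

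Informally, we must carry $g_c$ along a segment of length $\sqrt D$ while each sample explores only a window of constant length at its own end. Resolving $k$ derivatives at one end costs about $D^k$ observations. The increment of a polynomial of degree $t-2$ is determined by $k$ derivatives at one end and $t-2-k$ at the other. This suggests the rate

$$\rho_q(D)=\min_{k\in\{0,\dots,q\}}\Big(\frac{D^k}{n_c}+\frac{D^{q-k}}{n_d}\Big)^{1/2},\qquad \delta(D)=\min\big\{1,\ \rho_{t-2}(D)\sqrt{\log p}\big\}.\tag{1}$$

### 2.3 Integrating Knowledge about the Background

We describe knowledge by a family $\mathcal A$ of sets of size at most $t$ that contains all singletons and pairs.

**(C-Know)** $J^a_A=0$ unless $A\in\mathcal A$.

For instance, $\mathcal A$ may allow higher-order terms only inside known pathways. Without knowledge, $\mathcal A$ contains every nonempty set of size at most $t$, and (C-Know) is (C-Order).

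For an edge $\{i,j\}$, consider the members of $\mathcal A$ that contain it. Let $q_{ij}+2$ be their largest size, and let $V_{ij}$ be their union with $i$ and $j$ removed. Let $D_{ij}$ be the larger of $1$ and the squared $W_2$ distance between the two marginals on $V_{ij}$. Then $q_{ij}\le t-2$, and under (C-Shift) we have $D_{ij}\le\max\{1,\min(D,4|V_{ij}|)\}$.

### 2.4 A Balancing Proxy Backward Mapping and Its Elementary Estimator

Split each sample in half. Let $\hat{\mathbb E}_a$ denote the average over the second half of sample $a$, and put $\varepsilon_a=\sqrt{\log p/n_a}$. For each $i<j$, BalDiff takes three steps.

**Step 1: pilot fit.** On the first half of sample $a$, minimize the average of $\psi(h)-x_ih$. Here $h$ ranges over combinations of the monomials $x_{A\setminus i}$, $i\in A\in\mathcal A$, whose coefficients have $\ell_1$ norm at most $\lambda$. Call the result $\hat h_a$. Give each observation in the second half the response

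$$Y=\hat h_a(x)+\frac{x_i-\psi'(\hat h_a(x))}{\psi''(\hat h_a(x))}.$$

**Step 2: balancing.** Let $\mathcal F_i$ consist of the following pairs of functions $\phi=(\phi_c,\phi_d)$:

- $(x_{A\setminus i},x_{A\setminus i})$ for $i\in A\in\mathcal A$;
- $(0,1)$, and $(0,x_k)$ for $k\ne i$.

On their span, $\Lambda_j(\phi)=\partial_j(\phi_d-\phi_c)$ is a real-valued linear functional. Assign a real weight to each second-half observation by solving

$$\tau_{ij}=\min_{w_c,w_d}\Big\{\max_{\phi\in\mathcal F_i}\Big|\sum_a\hat{\mathbb E}_a[w_a\phi_a]-\Lambda_j(\phi)\Big|+\sum_a\varepsilon_a\|w_a\|_\infty\Big\}.\tag{2}$$

Take the minimizer of least Euclidean norm. It does not depend on coordinate $i$ of the data. The proxy backward mapping is $\mathcal B^*_{ij}=\sum_a\hat{\mathbb E}_a[w_aY]$.

**Step 3: thresholding.** For a constant $C_0=C_0(t,\lambda,\nu)$, return

$$\hat\Delta_{ij}=\operatorname{sign}(\mathcal B^*_{ij})\,\big(|\mathcal B^*_{ij}|-C_0\tau_{ij}\big)_+ .$$

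Step 3 is the edge-weighted elementary estimator of Sekhon et al. (2022), with weights supplied by (2).

Step 1 is a convex program in at most $p^{t-1}$ variables, and objective accuracy $1/n_a$ suffices. Problem (2) is a linear program. The total cost is polynomial in $n_c+n_d$ and $p^t$.

### 2.5 Analysis of Error Bounds

**Theorem 2.1.** *Assume (C-Pair), (C-Width) and (C-Know). For a suitable $C_0$, with probability at least $1-1/p$, all $i<j$ satisfy*

$$|\mathcal B^*_{ij}-\Delta_{ij}|\le C_0\tau_{ij},\qquad \tau_{ij}\le C\rho_{q_{ij}}(D_{ij})\sqrt{\log p}.$$

*On this event $\hat\Delta$ has no false edges, and*

$$|\hat\Delta_{ij}-\Delta_{ij}|\le C\min\{1,\ \rho_{q_{ij}}(D_{ij})\sqrt{\log p}\}.$$

*In particular, $\|\hat\Delta-\Delta\|_\infty\le C\delta(D)$ on $\mathcal P(t,\lambda,D)$ for every $D\ge1$.*

The main point is that (2) has a solution with small weights even when the samples do not overlap. We derive this from a dimension-free inequality $\mathbb E|\nabla G|\le C\,\mathbb E|G|$ for low-degree multilinear polynomials, valid at every temperature (Lemma A.1).

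**Theorem 2.2.** *Let $p\ge p_0:=\max(2^{16},8t)$ and $8\le D\le4p$. Let $\mathcal P'$ be the set of pairs in $\mathcal P(t,\lambda,D)$ with $b=0$ and at most $D/8$ changed edges.*

*(a) Every estimator $\tilde\Delta$ satisfies*

$$\sup_{\mathcal P'}\Pr\big(\|\tilde\Delta-\Delta\|_\infty\ge\kappa\delta(D)\big)\ge\tfrac12,\qquad \sup_{\mathcal P'}\Pr\big(\|\tilde\Delta-\Delta\|_F\ge\kappa\sqrt D\,\delta(D)\big)\ge\tfrac12 .$$

*(b) There are two members of $\mathcal P'$ whose differential networks differ in a single edge, by at least $\kappa\min\{1,\rho_{t-2}(D)\}$, while the laws of the data are within total variation distance $1/2$.*

Hence the minimax entrywise error on $\mathcal P(t,\lambda,D)$ has order $\delta(D)$. By part (b), an oracle that reveals every other entry of $\Delta$ gains at most a factor $\sqrt{\log p}$ in the worst case. Both parts hold for every $\lambda>0$, so arbitrarily weak higher-order terms produce the effect.

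**Corollary 2.3.** *Let $(t-1)\lambda<1$, $p\ge p_0$ and $1\le s\le p$. Consider the pairs satisfying (C-Pair), (C-Width) and (C-Order) for which $H_d-H_c$ has at most $s$ nonzero coefficients. The minimax errors have order $\delta(s)$ entrywise and $\sqrt s\,\delta(s)$ in Frobenius norm. BalDiff attains both.*

The pairwise coefficients of a single field can be much harder to learn than their change.

**Proposition 2.4.** *Let $t\ge3$ and $p\ge p_0$. Given $n$ observations from one field satisfying (C-Width) and (C-Order), the minimax entrywise error for $(J_{\{i,j\}})$ is at least $\kappa\min\{1,\sqrt{p^{t-2}\log p/n}\}$.*

### 2.6 Variations: Interactions of Unbounded Order

One may know only that higher orders are weaker. Fix $R>1$. In the next theorem, constants depend on $(R,\lambda,\nu)$.

**(C-Decay)** $\sum_{A\ni i}|J^a_A|R^{|A|-1}\le\lambda$ for all $i$ and $a$.

**Theorem 2.5.** *Let $n_c=n_d=n$ and $N=n/\log p$. Suppose $p\ge2^{16}$, $D_0\le D\le4p$ for a large constant $D_0$, and $D\le N\le e^{\sqrt D}$. Under (C-Pair), (C-Decay) and (C-Shift), the minimax entrywise error lies between $\kappa N^{-C/\log D}$ and $CN^{-\kappa/\log D}$.*

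In this range, a small error $\epsilon$ costs $D^{\Theta(\log(1/\epsilon))}\log p$ observations. The constants in the two exponents do not match, and we make no efficiency claim for the estimator used here.

Weak dependence cannot replace the restriction on order. Call a smooth energy $H$ on $[-1,1]^p$ *$L$-regular* if, for every $j$,

$$\sup|\partial_jH|\le L\quad\text{and}\quad\sum_kM_{jk}\le L,\qquad M_{jk}:=\sup|\partial_j\partial_kH| .$$

For small $L$ this is a Dobrushin-type condition.

**Proposition 2.6.** *For every $L>0$ there is $\kappa=\kappa(L,\nu)>0$ with the following property. Let $2\le s\le p/8$ and $n_c,n_d\le e^{\kappa s}$. Then there are two pairs of $L$-regular energies that satisfy (C-Pair) with at most $s$ changed edges. Their differential networks differ in a single edge by at least $\kappa$, while the laws of the data are within total variation distance $1/2$.*

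### 2.7 Connecting to Relevant Studies

**Gaussian differential networks.** Direct estimation was developed by Zhao, Cai and Li (2014). Wang, Sekhon and Qi (2018) and Sekhon et al. (2022) build on the elementary estimators of Yang, Lozano and Ravikumar (2014). Cai and Zhang (2021) obtain Frobenius rates, and Zhao, Ma and Kolar (2024) give a minimax result. Gaussian models have no interactions of order three or higher.

**Density ratio methods.** Liu et al. (2017), Fazayeli and Banerjee (2016), and Kim, Liu and Kolar (2021) are the closest predecessors. They place no width restriction on the background, but assume a bounded or sub-Gaussian density ratio. We make the opposite trade. Rhodes, Xu and Gutmann (2020) call the failure of overlap the density chasm. Gangrade, Nazer and Saligrama (2020) prove lower bounds for testing changes in pairwise Ising models.

**Learning one field.** For binary fields of bounded width, Klivans and Meka (2017) recover the graph from $O(\log p)$ observations under an identifiability condition, and the whole model from $p^{O(t)}$. Our pilot fit follows Wu, Sanghavi and Dimakis (2019). The $\log p$ sample size for binary fields with $t=2$ is due to this line of work. Our contribution concerns $t\ge3$.

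**Borrowed ideas.**

- Step 2 adapts approximate residual balancing (Athey, Imbens and Wager, 2018). The duality in its analysis goes back to Donoho (1994).
- Kalavasis, Zadik and Zampetakis (2024) transfer bounds on polynomials between distributions without bounded density ratios. Demanet and Townsend (2019) study stable analytic extrapolation.
- Markov–Bernstein inequalities for the uniform cube are studied by Eskenazis and Ivanisvili (2020).
- Our proof of Lemma A.1 uses a second-moment calculation in the spirit of Chatterjee (2007), the conditioning device of Dagan et al. (2021), and iterated moment bounds as in Adamczak et al. (2019).

## 3 WORKED SETTINGS

We report no numerical experiments. The settings below follow from Section 2.5, for $p\ge p_0$ and a sufficiently small constant entrywise error.

### 3.1 Setting 1: Equal Cohorts

Under the assumptions of Corollary 2.3, the sample sizes are as follows.

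| Order | Differential network (necessary and sufficient) | Pairwise coefficients of one field (necessary) |
|---|---|---|
| $3$ | $s\log p$ | $p\log p$ |
| $4$ | $s\log p$ | $p^2\log p$ |
| $5$ | $s^2\log p$ | $p^3\log p$ |
| $t\ge3$ | $s^{\lfloor(t-1)/2\rfloor}\log p$ | $p^{t-2}\log p$ |

### 3.2 Setting 2: Many Controls and Few Cases

Keep the same assumptions, take $t=4$, and measure sample sizes in units of a large constant times $\log p$. The designs $(n_c,n_d)=(s^2,1)$ and $(s,s)$ both succeed. The intermediate design $(s^{3/2},s^{1/2})$ fails for large $s$, whatever the estimator. Controls can replace cases, but only in whole powers of $s$.

### 3.3 Setting 3: Known Pathways

Suppose that terms of order three and higher stay inside known disjoint groups, the largest of which has $g\ge3$ nodes. Pairwise terms may join any two nodes.

Edges between groups have $q_{ij}=0$, and edges within a group have $D_{ij}\le4g$. So $O(g^{\lfloor(t-1)/2\rfloor}\log p)$ observations per condition suffice, at any temperature and however many edges change. The power of $g$ is optimal, because the construction for Theorem 2.2(b) with $D=4g$ fits inside one group.

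## 4 CONCLUSIONS

For bounded-width fields of fixed order, a differential network can be learned without overlap. Its cost is set by the distance between the two conditions and the order of what they share, through the staircase law (1). Knowledge of the unchanged interactions can save a polynomial factor that knowledge of the change itself cannot save in the worst case.

We have not optimized the constants, which grow at least exponentially in $\lambda$ in our proofs. Unbounded variables, unknown base measures and the exact exponent in Theorem 2.5 are left open.

---

# Supplementary Materials: Proofs

## A A MARKOV–BERNSTEIN INEQUALITY AT EVERY TEMPERATURE

Let $G$ be a multilinear polynomial with values in a Euclidean space. Write $\nabla G=(\partial_jG)_j$, and let $\nabla^rG$ be the array of all ordered derivatives of order $r$. We write $|\cdot|$ for the Euclidean norm of an array and $\|G\|_r=(\mathbb E|G|^r)^{1/r}$.

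For multilinear $H$ we have $\sum_kM_{jk}\le\sum_{A\ni j}(|A|-1)|J_A|$. Under (C-Width) and (C-Order) this is at most $(t-1)\lambda$. Under (C-Decay) it is at most $\lambda\max_r rR^{-r}$. In both cases the energies are $L$-regular for a constant $L\ge1$.

**Lemma A.1.** *Let $H$ be multilinear and $L$-regular with $L\ge1$, and let $dP\propto e^Hd\nu^{\otimes p}$. There are constants $B=B(L,\nu)\ge1$ and $C=C(L,\nu,q)$ such that every multilinear $G$ of degree at most $q$ satisfies*

$$\text{(i)}\ \ \|\nabla G\|_2\le B\sqrt q\,\|G\|_2,\qquad\qquad\text{(ii)}\ \ \|\nabla G\|_1\le C\|G\|_1 .$$

*Proof.* In Steps 1–3, $\nu$ is uniform on $\{-1,1\}$. Every function on this cube is identified with its multilinear extension, so $\partial_j$ is half the difference in coordinate $j$.

**Step 1: (i) for signs.** Put

$$\zeta_j=\frac{x_j}{2P(x_j\mid x_{-j})}=\frac{x_j}{2}\big(1+e^{-2x_j\partial_jH}\big).$$

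Then $\mathbb E[\zeta_jF\mid x_{-j}]=\partial_jF$ for every $F$. Also $|\zeta_j|\le e^{2L}$, and $|\partial_j\zeta_k|\le e^{2L}M_{jk}$ for $j\ne k$.

The function $G_j=\partial_jG$ does not depend on $x_j$. With $Z=\sum_j\zeta_jG_j$, it follows that

$$\|\nabla G\|_2^2=\mathbb E\langle G,Z\rangle\le\|G\|_2\|Z\|_2.\tag{3}$$

Let $G_k^{(j)}$ be $G_k$ with $x_j$ flipped. The product rule reads $\partial_j(\zeta_kG_k)=(\partial_j\zeta_k)G_k^{(j)}+\zeta_k\partial_jG_k$. For $j\ne k$, integrate by parts in $x_j$, and then in $x_k$ in the second term. Since $\partial_jG_k$ does not depend on $x_k$, this gives

$$\mathbb E\langle\zeta_jG_j,\zeta_kG_k\rangle=\mathbb E\big[(\partial_j\zeta_k)\langle G_j,G_k^{(j)}\rangle\big]+\mathbb E|\partial_j\partial_kG|^2 .$$

A flip changes probabilities by a factor of at most $e^{2L}$, so $\|G_k^{(j)}\|_2\le e^L\|G_k\|_2$. The symmetric matrix $M$ has operator norm at most $L$. Summing over $j\ne k$ and adding the diagonal terms yields

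$$\|Z\|_2^2\le B_0^2\|\nabla G\|_2^2+\|\nabla^2G\|_2^2,\qquad B_0^2=e^{4L}+Le^{3L}.$$

We now prove (i) with constant $B_0$ by induction on $q$. The case $q=0$ is trivial. Since $\nabla G$ has degree at most $q-1$, the induction hypothesis gives $\|Z\|_2^2\le B_0^2q\|\nabla G\|_2^2$. Insert this in (3).

**Step 2: (ii) for weakly dependent signs.** Suppose in addition that $\sum_kM_{jk}\le1/2$ for all $j$. We use the following Poincaré inequality (Wu, 2006). If the matrix of Dobrushin influence coefficients has spectral radius $\alpha<1$, then

$$(1-\alpha)\operatorname{Var}f\le\sum_j\mathbb E\operatorname{Var}(f\mid x_{-j}).$$

Here the influence of $k$ on $j$ is at most $M_{jk}$, because $\tanh$ is $1$-Lipschitz. Hence $\operatorname{Var}f\le2\,\mathbb E|\nabla f|^2$.

Take $f=|G|^2$. Then $\partial_jf=2\langle G-x_jG_j,G_j\rangle$, so $|\nabla f|\le2(|G|+|\nabla G|)|\nabla G|$. Therefore

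$$\|G\|_4^4\le\|G\|_2^4+8\big(\|G\|_4+\|\nabla G\|_4\big)^2\|\nabla G\|_4^2 .$$

If $\|G\|_4\ge6\|\nabla G\|_4$, the last term is at most $\|G\|_4^4/2$. In all cases, then, $\|G\|_4\le\max\{2\|G\|_2,\,6\|\nabla G\|_4\}$.

Iterate this bound, using $\nabla^{q+1}G=0$ and Step 1, to get $\|G\|_4\le C\|G\|_2$. Hölder's inequality $\|G\|_2^2\le\|G\|_1^{2/3}\|G\|_4^{4/3}$ now gives $\|G\|_2\le C\|G\|_1$. Together with Step 1, this proves (ii).

**Step 3: (ii) for all signs.** Put each index into a random set $I_0$ independently with probability $1/(4L)$. Let

$$I=\Big\{j\in I_0:\ \sum_{k\in I_0}M_{jk}\le\tfrac12\Big\}.$$

Since $M_{jj}=0$, Markov's inequality gives $\Pr(j\in I)\ge1/(8L)$.

For every $I$ and every value of $x_{I^c}$, Step 2 applies to the conditional law of $x_I$. Writing $\nabla_IG=(G_j)_{j\in I}$, we obtain $\mathbb E|\nabla_IG|\le C\,\mathbb E|G|$.

Wherever $\nabla G\ne0$ we have $|\nabla_IG|\ge|\nabla_IG|^2/|\nabla G|$. The average of the right side over $I$ is at least $|\nabla G|/(8L)$. This proves (ii).

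**Step 4: general $\nu$.** Draw $X\sim P$ and $\tilde X\sim\nu^{\otimes p}$ independently. Put $o_j=(X_j+\tilde X_j)/2$ and $\beta_j=|X_j-\tilde X_j|/2\le1$. Write $X_j=o_j+\beta_j\sigma_j$ with $\sigma_j=\pm1$, using a fair sign when $\beta_j=0$.

The joint law has density proportional to $e^{H(X)}$ with respect to a measure invariant under every swap $X_j\leftrightarrow\tilde X_j$. So, given $(o,\beta)$, the signs have the $L$-regular energy $H(o+\beta\circ\sigma)$, where $\circ$ is the entrywise product.

Apply Steps 1 and 3 to $G(o+\beta\circ\sigma)$. With $T^2=\sum_j\beta_j^2|G_j(X)|^2$, they give

$$\mathbb ET^2\le B_0^2q\,\mathbb E|G|^2,\qquad\mathbb ET\le C\,\mathbb E|G| .$$

Finally, $\mathbb E[T^2\mid X]\ge\frac14\operatorname{Var}(\nu)|\nabla G(X)|^2$, and $T\ge T^2/|\nabla G(X)|$ wherever the denominator is nonzero. Both claims follow. ∎

## B UPPER BOUNDS

### B.1 Bounded balancing functions exist

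**Lemma B.1.** *Under the assumptions of Theorem 2.1, fix $i\ne j$ and $0\le k\le q:=q_{ij}$. There are functions $\gamma_c,\gamma_d$ of $x_{-i}$ with*

$$|\gamma_c|\le K_c:=CD_{ij}^{k/2},\qquad|\gamma_d|\le K_d:=CD_{ij}^{(q-k)/2},$$

*such that $\sum_a\mathbb E_a[\gamma_a\phi_a]=\Lambda_j(\phi)$ for all $\phi\in\operatorname{span}\mathcal F_i$.*

*Proof.* Let $g_a=\partial_j\phi_a$. These polynomials have degree at most $q$, depend only on $V_{ij}$, and satisfy $g_d-g_c=\Lambda_j(\phi)$. For $x,y\in[-1,1]^{V_{ij}}$, put $f(z)=g_c(x+z(y-x))$. Then

$$\Lambda_j(\phi)=g_d(y)-g_c(x)-\big(f(1)-f(0)\big).$$

On univariate polynomials of degree at most $q$, taken modulo constants, the expression

$$\sum_{r=1}^k|f^{(r)}(0)|+\sum_{r=1}^{q-k}|f^{(r)}(1)|$$

is a norm. Indeed, if it vanishes, then $f'$ has $q$ zeros counted with multiplicity and degree less than $q$. So it dominates $|f(1)-f(0)|$ up to a constant depending on $q$.

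For $r\ge1$, Cauchy–Schwarz gives

$$|f^{(r)}(0)|\le|y-x|^r|\nabla^rg_c(x)|,\qquad |f^{(r)}(1)|\le|y-x|^r|\nabla^rg_d(y)|.$$

Also $|\nabla^rg_a|\le|\nabla^{r+1}\phi_a|$ pointwise.

Draw $(x,y)$ from an optimal coupling of the two marginals. The event $|y-x|^2\le2D_{ij}$ has probability at least $1/2$. Integrating over this event gives

$$|\Lambda_j(\phi)|\le CD_{ij}^{k/2}\sum_{r=0}^k\mathbb E_c|\nabla^{r+1}\phi_c|+CD_{ij}^{(q-k)/2}\sum_{r=0}^{q-k}\mathbb E_d|\nabla^{r+1}\phi_d| .$$

By repeated use of Lemma A.1(ii), the right side is at most $K_c\mathbb E_c|\phi_c|+K_d\mathbb E_d|\phi_d|$. The Hahn–Banach theorem extends $\Lambda_j$, with the same bound, to all pairs of integrable functions of $x_{-i}$. The duality between $L^1$ and $L^\infty$ supplies $\gamma_c$ and $\gamma_d$. ∎

### B.2 The pilot fit

Below, "with high probability" means with probability at least $1-p^{-\omega}$. The constant $\omega$ can be prescribed at the cost of enlarging $C$. We intersect only polynomially many such events.

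**Lemma B.2.** *Consider multilinear polynomials $h=\sum_A\vartheta_Ax_A$ in $x_{-i}$ with $\sum_A|\vartheta_A|R^{|A|}\le\lambda$. Assume either that $R>1$, or that $R=1$ and the degree is less than $t$. Put $\mathcal L_a(h)=\mathbb E_a[\psi(h)-x_ih]$. With high probability, its empirical version from $n$ observations is uniformly within $C\sqrt{\log p/n}$ of $\mathcal L_a$. If the true local field $h_a$ is in this class, then*

$$\mathcal L_a(h)-\mathcal L_a(h_a)\ge\kappa\,\mathbb E_a(h-h_a)^2 .$$

*Proof.* The loss is bounded and $2$-Lipschitz in $h$. There are at most $p^r$ monomials of degree $r$, so the class has Rademacher complexity at most

$$\lambda\sum_rR^{-r}\sqrt{2\log(2p^r)/n}\le C\sqrt{\log p/n},$$

where the sum is over the allowed degrees. Symmetrization, contraction and the bounded differences inequality (Boucheron et al., 2013) give the first claim.

The excess risk equals $\mathbb E_a[\psi(h)-\psi(h_a)-\psi'(h_a)(h-h_a)]$. Since $\psi''$ is bounded below on $[-\lambda,\lambda]$, the second claim follows. ∎

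### B.3 Proof of Theorem 2.1

By Lemma B.2, $\mathbb E_a(\hat h_a-h_a)^2\le C\varepsilon_a$ with high probability. Hoeffding's inequality on the second half then gives $\hat{\mathbb E}_a(\hat h_a-h_a)^2\le C\varepsilon_a$.

Condition on the first halves, and on all second-half coordinates other than $i$. The weights are now fixed, and the responses $Y$ are independent and bounded. By Taylor's theorem, their conditional means $\bar Y$ satisfy $|\bar Y-h_a|\le C(\hat h_a-h_a)^2$. Write

$$\mathcal B^*_{ij}-\Delta_{ij}=\Big(\sum_a\hat{\mathbb E}_a[w_ah_a]-\Delta_{ij}\Big)+\sum_a\hat{\mathbb E}_a[w_a(\bar Y-h_a)]+\sum_a\hat{\mathbb E}_a[w_a(Y-\bar Y)].$$

The three terms are bounded as follows.

1. The pair $(h_c,h_d)$ is a combination of members of $\mathcal F_i$ with coefficient $\ell_1$ norm at most $3\lambda$, and $\Lambda_j(h_c,h_d)=\Delta_{ij}$. So the first term is at most $3\lambda$ times the maximum in (2).
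2. The second term is at most $C\sum_a\varepsilon_a\|w_a\|_\infty$, by the pilot bound.
3. The third term obeys the same bound with high probability, by Hoeffding's inequality.

Hence $|\mathcal B^*_{ij}-\Delta_{ij}|\le C_0\tau_{ij}$.

To bound $\tau_{ij}$, evaluate (2) at the weights $\gamma_a(x_{-i})$ from Lemma B.1, with $k$ attaining the minimum in $\rho_{q_{ij}}(D_{ij})$. Each expression inside the absolute value has mean zero. Hoeffding's inequality and a union bound over $\mathcal F_i$ give

$$\tau_{ij}\le C(K_c\varepsilon_c+K_d\varepsilon_d)\le C\rho_{q_{ij}}(D_{ij})\sqrt{\log p}.$$

Take a union bound over all $i<j$.

Finally, $\hat\Delta_{ij}$ is the point closest to zero in an interval of length $2C_0\tau_{ij}$ that contains $\Delta_{ij}$. Thus $|\hat\Delta_{ij}-\Delta_{ij}|\le\min\{|\Delta_{ij}|,2C_0\tau_{ij}\}$, and $|\Delta_{ij}|\le2\lambda$. The last claim holds because $\rho_q(D)$ is nondecreasing in $q$ and in $D\ge1$. ∎

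### B.4 Proof of Corollary 2.3

We bound the distance by the comparison argument of Dobrushin (1970). Let $(X,X')$ be a coupling of $P_c$ and $P_d$ that minimizes $\sum_j\pi_j$, where $\pi_j=\mathbb E|X_j-X'_j|$.

Exponential tilts of $\nu$ are stochastically ordered. Redrawing coordinate $j$ from the monotone coupling of the two conditional laws gives another coupling. By minimality,

$$\pi_j\le\mathbb E\big|\psi'(\partial_jH_c(X))-\psi'(\partial_jH_d(X'))\big| .$$

If $j$ appears in no changed term, the right side is at most $\sum_kM_{jk}\pi_k$, where $M$ belongs to $H_c$ and we used $\psi''\le1$. There are at most $2s$ other nodes, and for each of them it is at most $2$. Summing over $j$ gives

$$W_2^2(P_c,P_d)\le2\sum_j\pi_j\le\frac{8s}{1-(t-1)\lambda}.$$

Theorem 2.1 now gives the entrywise upper bound. The Frobenius bound follows because $\hat\Delta$ has no false edges. Both lower bounds follow from Theorem 2.2(a) with $D=\max(8,s)$. ∎

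## C LOWER BOUNDS

### C.1 A change masked by the background

Let $0\le m\le p/8$ and $1\le\ell\le\max(1,m)$. Reserve $2m$ variables $u_1,v_1,\dots,u_m,v_m$. For a constant $\eta>0$, put

$$H_c^0=\eta\sum_kv_k,\qquad H_d^0=H_c^0+\eta\sum_ku_kv_k .$$

Under each law the $u_k$ are i.i.d. Their mean is $\mu_c=0$ under $P_c^0$. Under $P_d^0$ their density with respect to $\nu$ is proportional to the strictly increasing function $e^{\psi(\eta(1+u))}$. So their mean is a constant $\mu_d=\mu>0$.

Take a function $F(u)$, a number $\theta>0$, and a matching $S$ of $\ell$ edges on the remaining nodes. Define

$$H_a^S=H_a^0+\theta\,\Phi_a(u)\sum_{\{i,j\}\in S}x_ix_j,\qquad\Phi_c=-F,\quad\Phi_d=1-F .$$

This pair satisfies (C-Pair) with $b=0$. Its differential network equals $\eta$ on the $m$ reserved edges and $\theta$ on $S$. All uninvolved nodes are independent with law $\nu$, so $W_2^2\le8(m+\ell)$.

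**Divergence.** Let $\chi(z)=\log\iint e^{zxy}\,d\nu(x)d\nu(y)$. Since $\chi(0)=\chi'(0)=0$ and $0\le\chi''\le1$, we have $0\le\chi(z)\le z^2/2$ and $z\chi'(z)\le z^2$. The normalizing constant of $P_a^S$ relative to $P_a^0$ is $\mathbb E_a^0e^{\ell\chi(\theta\Phi_a)}\ge1$. Consequently,

$$\mathrm{KL}(P_a^S\|P_a^0)\le\ell\,\mathbb E_a^S[\theta\Phi_a\chi'(\theta\Phi_a)]\le\ell\theta^2\,\mathbb E_a^S\Phi_a^2\le\ell\theta^2\,\mathbb E_a^0\big[\Phi_a^2e^{\ell\theta^2\Phi_a^2/2}\big].\tag{4}$$

Write $\mathcal K=\sum_an_a\mathrm{KL}(P_a^S\|P_a^0)$. It does not depend on the choice of $S$.

**Packing.** Let $p\ge2^{16}$. Match $\ell$ fixed nodes by a uniformly random injection into $\lceil p/2\rceil$ other free nodes. The result shares at least $\ell/2$ edges with a given matching with probability at most $2^\ell(4/p)^{\ell/2}\le p^{-\ell/4}$.

Greedy selection therefore gives at least $p^{\ell/4}$ matchings, any two of which share fewer than $\ell/2$ edges. Their differential networks are $\theta$ apart entrywise, and at least $\theta\sqrt\ell$ apart in Frobenius norm. Fano's inequality gives the following fact.

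> **(F)** If $\mathcal K\le\frac{\ell}{16}\log p$, then every estimator has entrywise error at least $\theta/2$ with probability at least $1/2$ for some $S$. The same holds for Frobenius error $\theta\sqrt\ell/2$.

**Polynomial masks.** For $f(z)=\sum_rf_rz^r$ of degree at most $m$, take

$$F(u)=\sum_rf_r\binom mr^{-1}\sum_{|A|=r}u_A .$$

This is the unique symmetric multilinear polynomial with $F(z,\dots,z)=f(z)$. By uniqueness, for $a\in\{c,d\}$,

$$F(u)=\sum_r\frac{f^{(r)}(\mu_a)}{r!}\,U_{a,r},\qquad U_{a,r}=\binom mr^{-1}\sum_{|A|=r}\prod_{k\in A}(u_k-\mu_a).\tag{5}$$

Under $P_a^0$ the $U_{a,r}$ are orthogonal, and $\mathbb EU_{a,r}^2\le\binom mr^{-1}$. Also $\mathbb EU_{a,r}^4\le C_rm^{-2r}$, because a nonzero term in the expansion involves at most $2r$ distinct indices.

### C.2 Proof of Theorem 2.2

Let $q=t-2$, $\rho=\rho_q(D)$ and $\eta=\lambda/4$. First suppose that $m:=\lfloor D/32\rfloor\ge t$.

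Let $k$ be the least index in $\{0,\dots,q\}$ with $D^k/n_c\ge D^{q-k}/n_d$, and let $k=q+1$ if there is none. Using the indices $k$ and $k-1$ in (1) gives

$$n_cD^{-k}\le2\rho^{-2}\ \text{ if }k\le q,\qquad n_dD^{-(q+1-k)}\le2\rho^{-2}\ \text{ if }k\ge1.\tag{6}$$

By Hermite interpolation, there is a polynomial $f$ of degree at most $q$ such that $f$ vanishes to order $k$ at $0$ and $1-f$ vanishes to order $q+1-k$ at $\mu$. Its coefficients are bounded by a constant.

The mask has order at most $q+2=t$. It adds at most $C\theta$ to the width of a node of $S$, and at most $C\theta\ell/m$ to the width of each $u$-node. So for $\theta\le\kappa$, the unperturbed pair and all perturbed pairs lie in $\mathcal P'$.

We bound $\mathcal K$ in three cases.

- If $k=0$, then $\Phi_c=-1$ and $\Phi_d=0$. The middle bound in (4) gives $\mathcal K\le\ell\theta^2n_c$.
- If $k=q+1$, then $\Phi_c=0$ and $\Phi_d=1$. Likewise $\mathcal K\le\ell\theta^2n_d$.
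- Otherwise each $\Phi_a$ has mean zero under $P_a^0$ and partial derivatives bounded by $C/m$. The bounded differences inequality gives $\mathbb E_a^0e^{m\theta^2\Phi_a^2}\le2$ for $\theta\le\kappa$. By (5), $\mathbb E_c^0\Phi_c^4\le Cm^{-2k}$ and $\mathbb E_d^0\Phi_d^4\le Cm^{-2(q+1-k)}$. Cauchy–Schwarz in (4) yields
$$\mathcal K\le C\ell\theta^2\big(n_cm^{-k}+n_dm^{-(q+1-k)}\big).$$

Since $m\ge D/64$, (6) gives in every case

$$\mathcal K\le C\ell\theta^2/\rho^2.\tag{7}$$

Now suppose that $\lfloor D/32\rfloor<t$. Then $\rho^2\le C/\min(n_c,n_d)$. Take $m=0$ and $\ell=1$, with $F=1$ if $n_c\le n_d$ and $F=0$ otherwise. The pairs again lie in $\mathcal P'$, and (7) again holds.

For (a), take $\ell=\max(1,m)\ge\kappa D$ and $\theta=\kappa\delta(D)$, and apply (F).

For (b), take $\ell=1$ and $\theta=\kappa\min(1,\rho)$, so that $\mathcal K\le1/2$. Compare one perturbed pair with the unperturbed pair and apply Pinsker's inequality. ∎

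### C.3 Proof of Proposition 2.4

Use only condition $d$, with $m=\lfloor p/8\rfloor$, $\ell=1$, $\eta=\lambda/4$ and $1-f(z)=(1-z/\mu)^{t-2}$. The pairwise coefficient of $H_d^S$ on $S$ is $\theta$. As in Section C.2, the divergence per observation is at most $C\theta^2m^{-(t-2)}$. The packing argument behind (F), with $\theta=\kappa\min\{1,\sqrt{p^{t-2}\log p/n}\}$, proves the claim. ∎

## D INTERACTIONS OF UNBOUNDED ORDER

### D.1 Upper bound in Theorem 2.5

For node $i$, minimize the sum of the two empirical losses of Lemma B.2. The minimum is over pairs $(\hat h_c,\hat h_d)$ in the weighted ball whose difference is affine. Set $\hat\Delta_{ij}=\partial_j(\hat h_d-\hat h_c)$.

The true pair is feasible. So with high probability, $\mathbb E_a(\hat h_a-h_a)^2\le CN^{-1/2}$ for all $i$ and $a$. We work on this event.

Let $q=\lceil\log N/\log R\rceil$. Obtain $e_a$ from $\hat h_a-h_a$ by deleting all monomials of degree above $q$. This changes values on $[-1,1]^p$ by at most $2\lambda/N$. Put $g_a=\partial_je_a$. Then $g_d-g_c=\hat\Delta_{ij}-\Delta_{ij}$, and $|g_c|\le2\lambda$ on the complex polydisc of radius $R$.

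Define

$$\Gamma(x)=\sum_{r\ge0}\frac{|\nabla^rg_c(x)|}{r!\,(B\sqrt q)^r}.$$

By Lemma A.1(i),

$$\mathbb E_c\Gamma+\mathbb E_d|g_d|\le C\sqrt q\,N^{-1/4}\le CN^{-1/5}.$$

Apply Markov's inequality under an optimal coupling. It gives points $x,y$ with $|y-x|^2\le2D$ and $\Gamma(x)+|g_d(y)|\le CN^{-1/5}$.

The polynomial $f(z)=g_c(x+z(y-x))$ obeys two bounds.

- For $|z|\le z_0:=(B\sqrt{2qD})^{-1}$, Taylor expansion gives $|f(z)|\le\Gamma(x)$.
- For $|2z-1|\le R$, each coordinate of $\frac{x+y}2+(2z-1)\frac{y-x}2$ has modulus at most $R$. So $|f(z)|\le2\lambda$.

Let $\varphi$ be a Möbius map from the unit disc onto $\{|2z-1|<R\}$ with $\varphi(0)=0$. The Schwarz lemma gives $|\varphi(w)|\le R|w|$. Hence $w_1=|\varphi^{-1}(1)|$ lies in $[1/R,1)$, and it depends only on $R$.

Apply Hadamard's three-circles theorem to $f\circ\varphi$ with radii $z_0/R<w_1<1$. It gives

$$|f(1)|\le\Gamma(x)^{\alpha}(2\lambda)^{1-\alpha},\qquad\alpha=\frac{\log(1/w_1)}{\log(R/z_0)}\ge\frac{\kappa}{\log D},$$

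where we used $q\le C\sqrt D$. Therefore $|\hat\Delta_{ij}-\Delta_{ij}|=|g_d(y)-f(1)|\le CN^{-\kappa/\log D}$. ∎

### D.2 Lower bound in Theorem 2.5

Use Section C.1 with $m=\lfloor D/32\rfloor$, $\ell=1$ and $\eta=\lambda/(4R)$. Put $k=\lceil4\log N/\log D\rceil$. For large $D_0$ we have $k\le\sqrt D$, $4k\le m$ and $m/k\ge D^{1/3}$. Let

$$f(z)=\frac{\int_0^zw^{k-1}(\mu-w)^{k-1}dw}{\int_0^\mu w^{k-1}(\mu-w)^{k-1}dw}.$$

The denominator is at least $(\mu/2)(\mu/4)^{2k-2}$. Hence $\sum_r|f_r|(R+1)^r\le C_1^k$ for a constant $C_1\ge1$. This also bounds $\sum_r|f^{(r)}(\mu_a)|/r!$.

Take $\theta=\kappa C_1^{-k}$. Then the perturbed pairs satisfy (C-Decay) and (C-Shift), and $|\theta\Phi_a|\le1$.

Both $f$ at $0$ and $1-f$ at $\mu$ vanish to order $k$, and $\deg f\le m/2$. By (4) and (5),

$$\mathrm{KL}(P_a^S\|P_a^0)\le2\theta^2C_1^{2k}\binom mk^{-1}\le(k/m)^k\le N^{-4/3}.$$

So $\mathcal K\le2N^{-1/3}\log p\le\frac1{16}\log p$. By (F), the minimax error is at least $\theta/2\ge\kappa N^{-C/\log D}$. ∎

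### D.3 Proof of Proposition 2.6

Use Section C.1 with $m=s-1$, $\ell=1$ and $\eta=L/4$. Let $F(u)=f(m^{-1}\sum_ku_k)$, where $f:\mathbb R\to[0,1]$ is smooth, equals $0$ below $\mu/3$, and equals $1$ above $2\mu/3$.

The first derivatives of $F$ are $O(1/m)$ and its second derivatives are $O(1/m^2)$. So all the energies are $L$-regular when $\theta\le1/3$ is a small enough constant.

Hoeffding's inequality gives $\mathbb E_a^0\Phi_a^2\le e^{-m\mu^2/18}$. By (4),

$$\mathcal K\le4\theta^2e^{\kappa s-(s-1)\mu^2/18}\le\tfrac12$$

for $\kappa\le\min(\theta,\mu^2/36)$. Pinsker's inequality, applied to one perturbed pair and the unperturbed pair, completes the proof. ∎
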